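\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\m}{\mathfrak m}
\newcommand{\rH}{\mathrm H}
\newcommand{\CM}{\mathcal H_{\mathfrak m}}
\newcommand{\KL}{\mathscr H}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Law}{\mathcal L}
\newcommand{\jet}{\mathrm j}
\newcommand{\De}{\,\mathrm d}

\title[Noise levels for exact-score sampling of random fields]{The optimal number of noise levels for sampling random fields from exact scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study samplers on an infinite-dimensional Hilbert space that evaluate the exact score of the Ornstein--Uhlenbeck noising process at most $Q$ times, at no more than $M$ distinct noise levels. The data law has Cameron--Martin Fisher information at most $\I$, and the error is its relative entropy with respect to the law of the output. For $Q\ge M^2$ we prove that the minimax error equals $\I/M^2$ up to universal constants. The lower bound holds for every finite $Q\ge M$ and every adaptive randomized sampler, even if exact densities are also supplied. Hence no algorithm can improve the first-order discretization term in Greco's dimension-free bound beyond second order. The upper bound holds for the law of the whole random field.
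\end{abstract}

\maketitle

\section{Introduction}

A Score-based Generative Model (SGM) turns noise into data by repeatedly evaluating the score of a noising process. When the data are random fields, the number of evaluations should not depend on how many modes of the field are resolved. Greco \cite{Gre25} obtains a guarantee of this kind in the following setting.

Let $\m$ be a nondegenerate centred Gaussian measure on a separable infinite-dimensional Hilbert space $\rH$. Let $(\CM,\|\cdot\|)$ be its Cameron--Martin space and $\bar\nabla$ its Malliavin gradient. A data law $\mu=\rho\,\m$ is noised by the Ornstein--Uhlenbeck semigroup
\[
P_sf(\Phi)=\int f\big(e^{-s/2}\Phi+\sqrt{1-e^{-s}}\,\xi\big)\,\m(\mathrm d\xi).
\]
We write $\rho_s=P_s\rho$ and $\mu_s=\rho_s\m$. The \emph{score at noise level} $s$ is $v_s=\bar\nabla\rho_s/\rho_s$. The Fisher information is $I(\mu|\m)=\int\|\bar\nabla\sqrt\rho\|^2\De\m$ if $\sqrt\rho\in\mathbb D^{1,2}$, and $+\infty$ otherwise. For a scheme with horizon $T$, step $h$, score error $\varepsilon$ and output $Y$, the relative entropy bound of \cite[Section 5]{Gre25} reads
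\begin{equation}\label{eq:greco}
\KL(\mu^J|\Law(Y^J))\le e^{-T/2}\KL(\mu|\m)+T\varepsilon^2+2h\max\{4,h\}\,I(\mu|\m),
\end{equation}
uniformly over finite sets $J$ of modes.

The last term is of first order in $h$, and it remains when the score is exact. The number $T/h$ counts two resources at once: the score evaluations, and the noise levels at which a score must be available. We ask how small the error can be made, by any algorithm, when these resources are limited.

\subsection{The point of view of oracle complexity}
Let $1\le M\le Q$ be integers. An \emph{$(M,Q)$-sampler} makes at most $Q$ queries $(s,\Phi)\in[0,\infty)\times\rH$, receives $v_s(\Phi)$ after each of them, and returns $Y\in\rH$. The queries and the output are arbitrary measurable functions of a random seed and of the earlier answers. In every run, $s$ takes at most $M$ distinct values. The sampler has no other access to $\mu$.

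We use the continuous versions of $\rho_s$ and $v_s$ when they exist, as they do in all our examples. Otherwise we fix any jointly measurable versions; our upper bound does not depend on this choice. For $\I>0$ the minimax error is
\[
\mathfrak R(M,Q,\I)=\inf_{(M,Q)\text{-samplers}}\ \sup_{I(\mu|\m)\le\I}\KL(\mu|\Law(Y)).
\]

\subsection{Main contributions}
Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

\begin{theorem}\label{thm:main}
For all $1\le M\le Q$ and $\I>0$,
\[
c\,\frac{\I}{M^2}\le\mathfrak R(M,Q,\I)\le C\,\frac{\I}{M^2}+\frac{2\I}{Q}.
\]
The lower bound remains true if each query also returns $\rho_s(\Phi)$.
\end{theorem}

Thus order $\sqrt{\I/\eta}$ noise levels are necessary and sufficient to guarantee an error $\eta\le c\I$. With exact scores, the first-order accuracy $\I/Q$ can be reached in $Q$ steps that share order $\sqrt Q$ levels, and no smaller order is possible.

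Taking $M=Q$ shows that no higher-order integrator, corrector or rejection step can replace the last term of \eqref{eq:greco} by $o(Q^{-2})\,I(\mu|\m)$. A polynomial obstruction also holds in total variation (Corollary~\ref{cor:lower}).

Theorem~\ref{thm:main} determines the order of $\mathfrak R$ only when $Q$ is at least of order $M^2$. If evaluations alone are counted, it places the optimal rate between $Q^{-2}$ and $Q^{-1}$, and we do not close this gap. Note also that the budgets are caps on every run, not bounds in expectation.

In Section~\ref{sec:noising} we show that, on average over $s$, using the score of level $s+t$ at level $s$ costs order $t^2$. Section~\ref{sec:scheme} deduces the upper bound. The lower bound is proved in Section~\ref{sec:lower}, using three lemmas from Section~\ref{sec:lemmas}. The hard data law contains $2M$ random codebooks, each of which is visible only near its own noise level. At the other levels a codebook still leaves an exponentially small trace in the exact score, and a sampler could amplify that trace. We conceal it by adding a random polynomial perturbation to the data law itself.

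\subsection{Comparison with existing literature}
The bound \eqref{eq:greco} extends the Euclidean analysis of \cite{CDGS25}. In $\R^d$, samplers whose cost is polylogarithmic in the accuracy are known \cite{CCDR26}, and $\widetilde O(\sqrt d)$ evaluations of a sufficiently accurate score are enough \cite{CCC26,WZ26}. Theorem~\ref{thm:main} shows that, under a cap on the evaluations, polylogarithmic dependence on the accuracy is impossible once the dimension is replaced by the Fisher information.

Xun and Price \cite{XP26} introduced random codebooks to prove that any sampler with a polynomial query budget needs $\widetilde\Omega(\sqrt d)$ noise levels. Trade-offs with the score error, based on codebooks of small total mass, appear in \cite{CCC26,WZ26}. Kou and Wang \cite{KW26} use independent blocks with staggered codebook sizes to bound the number of parallel rounds. We borrow all three devices. These lower bounds, however, rely on an inexact oracle, which suppresses informative answers. With exact scores, \cite{JZL25} proves a second-order lower bound for one particular scheme.

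Wang and Zhang \cite[Section 7]{WZ26} ask whether nearly $\sqrt d$ levels can still be forced when the scores are known to be exact. We settle the analogous question in relative entropy, with the Fisher information in place of $d$, with no logarithmic loss and with the sharp dependence on the accuracy. We do not settle their question in terms of $d$, since our examples involve more than $M^3Q$ modes. The idea of drawing a few levels at random and reusing them also appears in \cite{WZ26}, with a dimension-dependent analysis.

Gaussian fields are used to hide information from exact first-order queries in \cite{ZS26}, for a different oracle. Kergin interpolation is used to treat colliding evaluation points of a Gaussian field in \cite{GS24}.

\section{Noising dynamics at two nearby levels}\label{sec:noising}

Let $(e_i)$ be an orthonormal eigenbasis of the covariance of $\m$, with eigenvalues $\varsigma_i^2$. The coordinates $z_i=\langle\Phi,e_i\rangle_\rH/\varsigma_i$ are independent standard Gaussians under $\m$. On functions of finitely many $z_i$, the operator $\bar\nabla$ is the Euclidean gradient, written in the orthonormal basis $(\varsigma_ie_i)$ of $\CM$.

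We use two standard facts: $\rho_s>0$ almost everywhere for $s>0$, and $\bar\nabla P_t=e^{-t/2}P_t\bar\nabla$ on $\mathbb D^{1,1}$. By the second fact and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\frac{\|\bar\nabla\rho_{s+t}\|^2}{\rho_{s+t}}\le e^{-t}P_t\Big(\frac{\|\bar\nabla\rho_s\|^2}{\rho_s}\Big).
\end{equation}
Set $\F(s)=\E_{\mu_s}\|v_s\|^2$. Then $e^s\F(s)$ is nonincreasing and $\F(0)=4I(\mu|\m)$.

The next estimate combines the relative de Bruijn identity \cite{Ver10} with transport arguments from \cite{OV00,BGL01}.

\begin{theorem}[Change of level]\label{thm:shift}
If $I(\mu|\m)<\infty$, then $\KL(\mu|\m)\le\frac12\int_0^\infty\F(s)\De s$, and for all $a,t>0$
\begin{equation}\label{eq:shift}
\int_a^\infty\E_{\mu_s}\|v_s-v_{s+t}\|^2\De s\le\frac{t^2}{e^a-1}\,I(\mu|\m).
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $\rho$ is a smooth function of finitely many coordinates, bounded above and away from zero, with bounded derivatives. We work in these coordinates. Integration by parts gives
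\[
\frac{\mathrm d}{\mathrm ds}\KL(\mu_s|\m)=-\frac12\F(s),\qquad
\frac{\mathrm d}{\mathrm ds}\KL(\mu_s|\mu_{s+t})=-\frac12\E_{\mu_s}\|v_s-v_{s+t}\|^2.
\]
The first identity yields the first claim. The second bounds the left side of \eqref{eq:shift} by $2\KL(\mu_a|\mu_{a+t})$.

Let $x_0\sim\mu$ and $\dot x_s=-\frac12v_s(x_s)$. By the continuity equation $x_s\sim\mu_s$, so
\[
\E|x_t-x_0|^2\le\frac t4\int_0^t\F(s)\De s\le t^2I(\mu|\m).
\]
The laws $\mu_a$ and $\mu_{a+t}$ are mixtures of Gaussians of variance $1-e^{-a}$, with centres $e^{-a/2}x_0$ and $e^{-a/2}x_t$ respectively. Joint convexity of $\KL$ gives $2\KL(\mu_a|\mu_{a+t})\le\E|x_t-x_0|^2/(e^a-1)$, which proves \eqref{eq:shift}.

In general, choose smooth functions $f_k$ of finitely many coordinates, bounded and with bounded derivatives, such that $f_k\to\sqrt\rho$ in $\mathbb D^{1,2}$. Let $\rho^k=c_k(f_k^2+1/k)$, where $c_k\to1$ is the normalizing constant. Then $\rho^k_s\to\rho_s$ and $\bar\nabla\rho^k_s\to\bar\nabla\rho_s$ in $\mathrm L^1(\m)$ for every $s$, and $\|\bar\nabla\rho^k\|^2/\rho^k\le4c_k\|\bar\nabla f_k\|^2$. Fatou's lemma gives \eqref{eq:shift}.

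By \eqref{eq:cs}, the function $\|\bar\nabla\rho_s^k\|^2/\rho^k_s$ is dominated by $4c_ke^{-s}P_s(\|\bar\nabla f_k\|^2)$, which converges in $\mathrm L^1(\mathrm ds\otimes\m)$. Hence $\int_0^\infty\F$ passes to the limit, and lower semicontinuity of $\KL$ gives the first claim.
\end{proof}

\section{A sampling scheme with few noise levels}\label{sec:scheme}

We first choose the levels. For $j\in\mathbb Z$ let
\[
a_j=\log(1+8^j),\qquad n_j=\lfloor 2^{-|j|}M/6\rfloor.
\]
Let $U$ and $U'$ be independent and uniform on $(0,1)$. For $s\in[a_j,a_{j+1})$ define a field $\hat v_s$ as follows. If $n_j=0$, set $\hat v_s=0$. Otherwise let $h_j=(a_{j+1}-a_j)/n_j$, let $\bar s$ be the smallest point of $h_j(\mathbb Z+U)$ with $\bar s\ge s$, and set $\hat v_s=v_{\bar s}$. In the latter case the interval uses at most $n_j+1\le2n_j$ levels. The total is at most $\sum_j2n_j\le M$.

Next we choose the steps. Put $r_{Q+1}=1$ and, for $1\le k\le Q$,
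\[
r_k=\frac{k-U'}{Q},\qquad t_k=-\log r_k,\qquad\lambda_k=\sqrt{r_k/r_{k+1}},\qquad\sigma_k=\sqrt{1-\lambda_k^2}.
\]
Draw $Y_1,W_1,\dots,W_Q$ independently from $\m$, iterate
\begin{equation}\label{eq:scheme}
Y_{k+1}=\lambda_kY_k+\frac{\sigma_k^2}{\lambda_k}\,\hat v_{t_k}(Y_k)+\sigma_kW_k,
\end{equation}
and return $Y=Y_{Q+1}$. This is an $(M,Q)$-sampler.

\begin{theorem}\label{thm:upper}
If $I(\mu|\m)<\infty$, this sampler satisfies
\[
\KL(\mu|\Law(Y))\le\Big(\frac C{M^2}+\frac2Q\Big)I(\mu|\m).
\]
\end{theorem}

\begin{proof}
Write $I=I(\mu|\m)$ and $\mathcal E(s)=\E_{\mu_s}\|\hat v_s-v_s\|^2$. By Lemma~\ref{lem:field} below, applied conditionally on $U$, and by convexity of $\KL$, it suffices to show that $\E_U\int_0^\infty\mathcal E(s)\De s\le CI/M^2$.

Suppose $n_j\ge1$. Then $n_j\ge2^{-|j|}M/12$, and $\bar s-s$ is uniform on $[0,h_j]$ for each $s\in[a_j,a_{j+1})$. Since $a_{j+1}-a_j\le7\min\{8^j,1\}$, Theorem~\ref{thm:shift} gives
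\[
\E_U\int_{a_j}^{a_{j+1}}\mathcal E(s)\De s\le\frac{h_j^2}{8^j}\,I\le\frac{49\cdot8^{-|j|}}{n_j^2}\,I\le C\,2^{-|j|}\frac I{M^2}.
\]
Suppose $n_j=0$. Then $2^{-|j|}<6/M$ and $\mathcal E(s)=\F(s)\le4e^{-s}I$. The same integral is therefore at most $28\cdot8^{-|j|}I\le C2^{-|j|}I/M^2$. Summing over $j$ concludes the proof.
\end{proof}

The lemma we used is a version, for the whole field, of a computation that is familiar in finite dimensions \cite{CDGS25,RP25}.

\begin{lemma}\label{lem:field}
Let $I(\mu|\m)<\infty$. For any measurable $\hat v\colon(0,\infty)\times\rH\to\CM$, the output of \eqref{eq:scheme} satisfies
\[
\KL(\mu|\Law(Y))\le\frac{2I(\mu|\m)}Q+\frac12\int_0^\infty\mathcal E(s)\De s,\qquad\mathcal E(s)=\E_{\mu_s}\|\hat v_s-v_s\|^2.
\]
\end{lemma}

\begin{proof}
We may assume that the integral is finite, and fix a value of $U'$ for which all $\mathcal E(t_k)$ are finite. Let $\mathrm S$ be the law of the chain \eqref{eq:scheme} on $\rH^{Q+1}$, and let $\mathrm R$ be its law when $\hat v=0$. Set $\mathrm P=\rho(y_{Q+1})\,\mathrm R$. The chain $\mathrm R$ is stationary with reversible transitions, so under $\mathrm P$ we have $y_k\sim\mu_{t_k}$ and $y_{Q+1}\sim\mu$.

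Put $\xi_k=(y_{k+1}-\lambda_ky_k)/\sigma_k$ and $b_k=(\sigma_k/\lambda_k)\hat v_{t_k}(y_k)$. By the Cameron--Martin theorem,
\[
\frac{\mathrm{dS}}{\mathrm{dR}}=\prod_{k=1}^Q\exp\Big(\langle b_k,\xi_k\rangle-\frac12\|b_k\|^2\Big),
\]
where $\langle b,\xi\rangle$ is the Paley--Wiener integral. In particular $\mathrm S$ is equivalent to $\mathrm R$, so the choice of versions is irrelevant.

For any $b=b(y_k)$ in $\mathrm L^2(\mathrm P;\CM)$ we have $\E_{\mathrm R}\exp(|\langle b,\xi_k\rangle|-\frac12\|b\|^2)\le2$. The entropy inequality then gives $\E_{\mathrm P}|\langle b,\xi_k\rangle|\le\frac12\E_{\mathrm P}\|b\|^2+\KL(\mu|\m)+\log2$. Hence $b\mapsto\langle b,\xi_k\rangle$ is bounded from $\mathrm L^2$ to $\mathrm L^1$.

Under $\mathrm P$ and given $y_k$, the variable $\xi_k$ has $\m$-density $\rho_{t_{k+1}}(\lambda_ky_k+\sigma_k\,\cdot\,)/\rho_{t_k}(y_k)$, where $t_{Q+1}=0$. Gaussian integration by parts and the commutation relation give
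\[
\E_{\mathrm P}[\langle b,\xi_k\rangle\mid y_k]=\frac{\sigma_k}{\lambda_k}\langle b,v_{t_k}(y_k)\rangle_{\CM},
\]
first for basis vectors $b$ and then, by continuity, in general. This is the $\Gamma$-score identity of \cite[Section 3]{Gre25}. Since $\sigma_k^2/\lambda_k^2=(r_{k+1}-r_k)/r_k$, we obtain
\[
\KL(\mathrm P|\mathrm S)=\KL(\mu|\m)-\frac12\sum_{k=1}^Q\frac{r_{k+1}-r_k}{r_k}\big(\F(t_k)-\mathcal E(t_k)\big).
\]

The function $\phi(r)=\F(-\log r)/r$ is nonnegative and nondecreasing, and Theorem~\ref{thm:shift} gives $\KL(\mu|\m)\le\frac12\int_0^1\phi$. The partition $0<r_1<\dots<r_{Q+1}=1$ has mesh at most $1/Q$. Comparing the integral with its left Riemann sum, we find
\[
\KL(\mathrm P|\mathrm S)\le\frac{\phi(1)}{2Q}+\frac1{2Q}\sum_{k=1}^Q\frac{\mathcal E(t_k)}{r_k}.
\]
Here $\phi(1)=4I(\mu|\m)$, and the last term has mean $\frac12\int_0^\infty\mathcal E$ over $U'$. Data processing and convexity finish the proof.
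\end{proof}

\section{Lower bounds for arbitrary samplers}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are universal constants $c_*,C_*>0$ with the following property. Let $1\le M\le Q$, let $p\in(0,1]$, and let $d\ge3$ be an integer with $d\ge C_*M^2Q\log d$. Consider any $(M,Q)$-sampler, which may also receive $\rho_s(\Phi)$ at each query. Then there are a data law $\mu$ with smooth positive density $\rho$ and a Borel set $S\subset\rH$ such that
\[
I(\mu|\m)\le pMd,\qquad\mu(S)\ge p/2,\qquad\PP(Y\in S)\le e^{-c_*d/M}.
\]
Both $\rho$ and $S$ depend only on the first $2Md$ coordinates.
\end{theorem}

We fix some notation for this section and the next. Let $\gamma_a$ be the centred Gaussian law on $\R^d$ with covariance $a\,\mathrm{Id}$. For a measure $\pi$ on $\R^d$ and $q=(x,r)$, set
\[
F_\pi(q)=\int e^{x\cdot\theta-r|\theta|^2/2}\,\pi(\mathrm d\theta),\qquad
Z_a(q)=F_{\gamma_a}(q)=(1+ar)^{-d/2}\exp\frac{a\,x\cdot x}{2(1+ar)}.
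\]
If $\pi$ is a probability measure, then the law $\pi*\gamma_1$, noised to level $s$, has $\gamma_1$-density $z\mapsto F_\pi(\sqrt r z,r)$ with $r=e^{-s}$.

Let $\X=\R^d\times[0,1]$ and $\jet f(q)=(f(q),\nabla_xf(q))\in\R^{d+1}$. For $q\in\X$ put
\[
[q]=d(1+|x|),\qquad u(q)=\frac{|x|^2/d-r(1+r)}{(1+r)^2},\qquad\iota(q)=\frac d2\big(\log(1+r)+u(q)\big).
\]
Let $D(q)\subset D^+(q)$ be the open balls of $\mathbb C^{d+1}$ with centre $q$ and radii $[q]^{-5}$ and $[q]^{-3}$. The dot product is extended bilinearly to complex vectors. Near $\beta q$ the gradient of $\log Z_a$ is $O([q]^2)$, so
\begin{equation}\label{eq:flat}
Z_a(\beta q')=Z_a(\beta q)\big(1+O(1/d)\big)\qquad\text{for }q'\in D^+(q),\quad a,\beta\in[\tfrac12,2].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
n=Q+1,\qquad\delta=\frac1{100M},\qquad\epsilon=d^{-10n},\qquad\mathcal A=\{1-\delta,\,1,\,1+\delta\}.
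\]
By taking $C_*$ large we may assume that $d$ is large and that $n<d$.

\medskip\noindent\textbf{Step 1: the data law.}
For $1\le j\le2M$ we build independent blocks. The \emph{codebook} $\zeta_j$ consists of $K_j=\lceil e^{5j\delta d}\rceil$ independent samples from $\gamma_1$, and $\hat\gamma_j$ is its empirical measure. Note that $\kappa_j=\log K_j\le d/9$. The \emph{mask} is an independent standard Gaussian vector $g_j=(g_{j,a,\alpha})$, indexed by $a\in\mathcal A$ and multi-indices $\alpha\in\mathbb N^d$ with $|\alpha|\le4n$. Define
\begin{gather*}
\pi_j=\hat\gamma_j+\sum_{a\in\mathcal A}\Big(\epsilon(1+|\theta|^2)^{2n}+\epsilon^2\sum_\alpha g_{j,a,\alpha}\theta^\alpha\Big)\gamma_a,\\
S_j=\Big\{z\in\R^d:\ \theta\cdot z>\tfrac23\sqrt d\,|z|\ \text{ for some }\theta\in\zeta_j\Big\}.
\end{gather*}
For every fixed $z$, a union bound gives
\begin{equation}\label{eq:blind}
\PP(z\in S_j)\le K_je^{-2d/9}\le e^{-d/9}.
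\end{equation}

Call a realization \emph{regular} if, for every $j$,
\[
|g_j|\le1/\epsilon,\qquad\int|\theta|^2\De\hat\gamma_j\le\tfrac32d,\qquad(\hat\gamma_j*\gamma_1)(S_j^c)\le1/d.
\]
Each condition fails with probability at most $C/d$. For the first, use Markov's inequality and $\E|g_j|^2\le3(d+1)^{4n}$. For the second, use Chebyshev's inequality. For the third, let $\theta,N\sim\gamma_1$ be independent. The ratio $\theta\cdot(\theta+N)/(\sqrt d\,|\theta+N|)$ concentrates exponentially at $1/\sqrt2>2/3$, so $\E(\hat\gamma_j*\gamma_1)(S_j^c)\le Ce^{-cd}$. Hence a realization is regular with probability at least $1/2$.

We have $\sum_\alpha\theta^{2\alpha}\le(1+|\theta|^2)^{4n}$ and $\int(1+|\theta|^2)^{2n+1}\De\gamma_a\le d^{6n}$. So, for a regular realization, $\pi_j-\hat\gamma_j$ is a nonnegative measure under which $1+|\theta|^2$ has integral at most $1/d$. The probability measure $\bar\pi_j=\pi_j/F_{\pi_j}(0)$ then has second moment at most $2d$, and $(\bar\pi_j*\gamma_1)(S_j)\ge1-2/d$.

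Group the first $2Md$ coordinates into blocks $z^1,\dots,z^{2M}\in\R^d$. Let $\Theta$ have law $(1-p)\,\mathrm{Dirac}_0+p\bigotimes_j\bar\pi_j$ in these coordinates and vanish in the others. Let $\mu$ be the law of $\Theta+W$, with $W\sim\m$ independent of $\Theta$, and let $S=\{z^j\in S_j\text{ for all }j\}$. Then $\mu(S)\ge p(1-2/d)^{2M}\ge p/2$. Since $v_0(\Phi)=\E[\Theta\mid\Theta+W=\Phi]$, we also have $I(\mu|\m)\le\frac14\E\|\Theta\|^2\le pMd$. Finally,
\begin{equation}\label{eq:density}
\rho_s=1-p+p\prod_{j=1}^{2M}\frac{F_{\pi_j}(\sqrt r z^j,r)}{F_{\pi_j}(0)},\qquad r=e^{-s}.
\end{equation}
Thus the sampler can be simulated in $n$ rounds, each consisting of one query to every $\jet F_{\pi_j}$. The first round queries $q=0$. We run this simulation for all realizations, with any fixed convention for division by zero.

\medskip\noindent\textbf{Step 2: away from its own level, a codebook leaves a small trace.}
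Let
\[
\X_j=\{q\in\X:\ |\log(1+r)-10j\delta|\ge5\delta\}.
\]
This set contains $0$. For $q\in\X_j$ let $\chi_j=1$ if $\log(1+r)<10j\delta$, and $\chi_j=0$ otherwise. The two parts of $\X_j$ are at distance at least $10\delta>2d^{-5}$, so $\chi_j$ extends to a locally constant function on $\bigcup_{q\in\X_j}D(q)$. On this union define
\[
f_j=\frac{F_{\hat\gamma_j}-\chi_jZ_1}{\sum_{a\in\mathcal A}Z_a}.
\]
By \eqref{eq:flat} the denominator does not vanish, so $f_j$ is holomorphic. We claim that
\begin{equation}\label{eq:trace}
\E\sup_{D(q)}|f_j|^{1/2}\le Ce^{-cd\delta(\delta+|u|)}\qquad\text{for }q\in\X_j,\quad u=u(q).
\end{equation}

Suppose $|u|\le3\delta$. Then $|\iota(q)-\kappa_j|\ge\delta d-1\ge\delta d/2$ and $\iota(q)+\kappa_j\le d$. Moreover, $\chi_j=1$ exactly when $\iota(q)<\kappa_j$. Since $|Z_1/\sum_aZ_a|\le2$ on $D(q)$, the claim follows from the second bound of Lemma~\ref{lem:code} below.

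Suppose $|u|>3\delta$. Take $a=1+\delta\operatorname{sign}u$ and $y=r(a-1)/(1+ar)$, so that $|y|\le\delta$. A direct computation gives
\[
\frac2d\log\frac{Z_a(q)}{Z_1(q)}=\log(1-y)+y+\delta|u|\frac{1+r}{1+ar}\ge-\delta^2+\frac23\delta|u|\ge\frac13\delta|u|.
\]
Hence $|Z_1/\sum_aZ_a|\le2e^{-d\delta|u|/6}$ on $D(q)$, and the claim follows from the first bound of Lemma~\ref{lem:code}. This case is the reason for the variances $1\pm\delta$: they prevent the sampler from imitating another level by rescaling a block.

Let $C_0$ be the constant of Lemma~\ref{lem:interp} below, put $C_1=C_0+22$, and define
\[
B_j=\Big\{q\in\X_j:\ \sup_{D(q)}|f_j|>[q]^{-C_1n}\Big\}.
\]
This set depends only on $\zeta_j$. From $|x|^2\le d(2+4|u|)$ we get $[q]\le d^2e^{|u|}$. By \eqref{eq:trace} and Markov's inequality, every $q\in\X_j$ satisfies
\begin{equation}\label{eq:omega}
\PP(q\in B_j)\le Cd^{C_1n}e^{C_1n|u|}e^{-cd\delta(\delta+|u|)}\le\omega:=e^{-c_1d/M^2}.
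\end{equation}
Here $c_1\in(0,1/9)$ is universal, and the last inequality uses $d\ge C_*M^2Q\log d$ with $C_*$ large.

\medskip\noindent\textbf{Step 3: the mask absorbs the trace.}
For $q\in\X_j$ we can write
\[
\jet F_{\pi_j}(q)=b_j(q)+A(q)g_j+\Delta_j(\zeta_j,q),
\]
where $b_j$ is deterministic and
\[
A(q)g=\epsilon^2\sum_{a,\alpha}g_{a,\alpha}\,\jet F_{\theta^\alpha\gamma_a}(q),\qquad
\Delta_j(\zeta_j,q)=\sum_{a\in\mathcal A}\jet(f_jZ_a)(q).
\]
Let $q_1,\dots,q_k\in\X_j\setminus B_j$ with $k\le n$. For each $a\in\mathcal A$, Lemma~\ref{lem:interp} provides a polynomial $G_a$ of degree at most $4n$ with $\jet F_{G_a\gamma_a}(q_i)=\jet(f_jZ_a)(q_i)$ for all $i$. Let $w$ be the vector of coefficients of $(\epsilon^{-2}G_a)_{a\in\mathcal A}$. Then
\begin{equation}\label{eq:absorb}
A(q_i)w=\Delta_j(\zeta_j,q_i)\quad(1\le i\le k),\qquad|w|\le3n\,d^{20n}d^{-22n}\le1.
\end{equation}

\medskip\noindent\textbf{Conclusion.}
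The $2M$ intervals of values of $r$ excluded from the sets $\X_j$ are disjoint. The sampler uses at most $M$ levels. So in every run there is a set $\mathcal J$ of $M$ blocks such that, for each $j\in\mathcal J$, all queries to block $j$ lie in $\X_j$.

Fix a set $\mathcal J$ of $M$ blocks. Regard the other blocks as part of the seed, and stop the simulation, with output $0$, before any query outside $\X_j$ to a block $j\in\mathcal J$. By \eqref{eq:blind}, \eqref{eq:omega} and \eqref{eq:absorb}, Lemma~\ref{lem:product} below applies to the resulting algorithm. Summing over $\mathcal J$, we obtain for $C_*$ large
\[
\PP(Y\in S)\le4^M\big(e(n+1)\omega\big)^{M/2}\le\tfrac12e^{-c_1d/(4M)}.
\]
This probability includes the randomness of the codebooks and masks. Regular realizations have probability at least $1/2$, so one of them satisfies the theorem with $c_*=c_1/4$.
\end{proof}

The following corollary, together with Theorem~\ref{thm:upper}, proves Theorem~\ref{thm:main}.

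\begin{corollary}\label{cor:lower}
Consider any $(M,Q)$-sampler, which may also receive exact densities.
\begin{enumerate}
\item For every $\I>0$ there are a law $\mu$ with $I(\mu|\m)\le\I$ and a finite set $J$ of modes such that
\[
\KL(\mu|\Law(Y))\ge\KL(\mu^J|\Law(Y^J))\ge c\,\I/M^2.
\]
\item There is a law $\mu$ with $I(\mu|\m)\le1$ whose total variation distance from $\Law(Y)$ is at least $c/(M^3Q\log(2Q))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $d$ large and $p=\I/(Md)$, and let $J$ consist of the first $2Md$ modes. Put $\lambda=c_*d/(2M)$. The entropy inequality for the function $\lambda\mathbf 1_S$ gives
\[
\KL(\mu^J|\Law(Y^J))\ge\lambda\mu(S)-\log\big(1+e^\lambda\PP(Y\in S)\big)\ge\frac{c_*\I}{4M^2}-e^{-\lambda}.
\]
For large $d$ this proves (1).

For (2), take $d=\lceil C'M^2Q\log(2Q)\rceil$ and $p=1/(Md)$. If the universal constant $C'$ is large, then $d$ is admissible and $e^{-c_*d/M}\le p/4$. Hence $\mu(S)-\PP(Y\in S)\ge p/4$.
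\end{proof}

\subsection{Spherical random fields}
As in \cite{Gre25}, let $\rH=\mathrm L^2(\mathbb S^2)$ and let $\m$ be the law of a Whittle--Mat\'ern field with trace-class covariance. The coordinates $z_i$ are then the normalized harmonic coefficients. The hard data law is that of the Whittle--Mat\'ern field plus an independent band-limited signal $\Theta$, which need not be isotropic. For $\I=1$, the value of $d$ used in part (2) also works in part (1). Multipoles up to order $\sqrt{M^3Q\log(2Q)}$ therefore suffice for both lower bounds.

\section{Codebooks, interpolation and adaptive queries}\label{sec:lemmas}

It remains to prove the three lemmas used above. We keep the notation of Section~\ref{sec:lower}, and $d$ is larger than a universal constant. The first lemma is a fractional moment estimate of the kind used for channel resolvability \cite{Hay06}; see also \cite{XP26}.

\begin{lemma}\label{lem:code}
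Let $\hat\gamma$ be the empirical measure of $K=e^\kappa\ge2$ independent samples $\theta_i$ from $\gamma_1$. Let $q\in\X$, $\iota=\iota(q)$, $\chi\in\{0,1\}$ and $L=F_{\hat\gamma}/Z_1-\chi$. Then $\E\sup_{D(q)}|L|^{1/2}\le C$. If $\chi=\mathbf 1_{\{\iota<\kappa\}}$, then
\[
\E\sup_{D(q)}|L|^{1/2}\le C\exp\Big(-\frac{(\iota-\kappa)^2}{36(\iota+\kappa)}\Big).
\]
\end{lemma}

\begin{proof}
The function $|L|^{1/2}$ is subharmonic on $D^+(q)$, and $(1-[q]^{-2})^{-(2d+2)}\le2$. So its supremum on $D(q)$ is at most twice its average on $D^+(q)$. It therefore suffices to bound $\E|L(q')|^{1/2}$ for a fixed $q'\in D^+(q)$.

Let $\Lambda(\beta)=\log Z_1(\beta q)$. Then $\Lambda(0)=0$ and
\[
\Lambda''(\beta)=\frac{dr^2}{2(1+r\beta)^2}+\frac{|x|^2}{(1+r\beta)^3},\qquad
\iota=\Lambda'(1)-\Lambda(1)=\int_0^1\beta\Lambda''(\beta)\De\beta.
\]
As $\Lambda''$ is nonnegative and nonincreasing, $\Lambda''\le8\iota$ on $[\frac12,\infty)$.

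Write $L(q')=K^{-1}\sum_iX_i-\chi$, where $X_i=e^{x'\cdot\theta_i-r'|\theta_i|^2/2}/Z_1(q')$ has mean one. By \eqref{eq:flat} and Taylor's formula, for $|\beta-1|\le1/8$,
\begin{equation}\label{eq:moment}
K^{1-\beta}\E|X_1|^\beta=K^{1-\beta}\frac{Z_1(\beta\operatorname{Re}q')}{|Z_1(q')|^\beta}\le2\exp\big((\beta-1)(\iota-\kappa)+4(\beta-1)^2\iota\big).
\end{equation}
Taking $\beta=1$ gives the first claim.

For the second, take $\beta=1+(\kappa-\iota)/(8(\iota+\kappa))$. The exponent in \eqref{eq:moment} is then at most $-(\iota-\kappa)^2/(16(\iota+\kappa))$. If $\chi=0$, then $\beta\le1$ and subadditivity gives $\E|L(q')|^\beta\le K^{1-\beta}\E|X_1|^\beta$. If $\chi=1$, then $1<\beta<2$ and symmetrization gives
\[
\E|L(q')|^\beta\le(2/K)^\beta\,\E\Big(\sum_i|X_i|^2\Big)^{\beta/2}\le4K^{1-\beta}\E|X_1|^\beta.
\]
Jensen's inequality concludes the proof, since $1\le2\beta\le9/4$.
\end{proof}

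The second lemma requires no separation between the points. This matters because a sampler may take finite differences at arbitrarily close queries. We write $|G|_1$ for the sum of the absolute values of the coefficients of a polynomial $G$.

\begin{lemma}\label{lem:interp}
There is a universal constant $C_0$ with the following property. Let $k\le n<d$, $a\in[\frac12,2]$ and $q_1,\dots,q_k\in\X$. Let $f$ be holomorphic on $\bigcup_iD(q_i)$ and real at real points. Then there is a real polynomial $G$ on $\R^d$, of degree at most $4n$, such that
\[
\jet F_{G\gamma_a}(q_i)=\jet(fZ_a)(q_i)\quad(1\le i\le k),\qquad|G|_1\le\sum_{i=1}^k[q_i]^{C_0n}\sup_{D(q_i)}|f|.
\]
\end{lemma}

\begin{proof}
Let $\tau=\tau(r)=a/(1+ar)$. Completing the square gives
\begin{equation}\label{eq:heat}
F_{G\gamma_a}(q)/Z_a(q)=\E\,G(\tau x+\sqrt\tau N),\qquad N\sim\gamma_1.
\end{equation}
We must therefore interpolate $f$ by a polynomial solution of the heat equation.

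\medskip\noindent\textbf{Step 1: an unconstrained interpolant.}
We use Kergin interpolation \cite{Ker80,Mic80}. For a smooth function $\phi$ on $\R^{d+1}$ and nodes $w_0,\dots,w_l$, set
\[
\mathcal K\phi(w)=\sum_{m=0}^l\int_{\Sigma_m}\nabla^m\phi\Big(\sum_{i=0}^mt_iw_i\Big)[w-w_0,\dots,w-w_{m-1}]\De t,
\]
where $\Sigma_m$ is the standard simplex, of mass $1/m!$. This polynomial has degree at most $l$. It has the same value and gradient as $\phi$ at every node that is listed twice.

Fix a smooth function $\varphi\colon\R\to[0,1]$, equal to $1$ on $(-\infty,\frac18]$ and to $0$ on $[\frac14,\infty)$, with the Gevrey bounds $|\varphi^{(m)}|\le(Cm^2)^m$ for $m\ge1$. Put
\begin{gather*}
\varphi_i(q)=\varphi\big([q_i]^{10}|q-q_i|^2\big),\qquad\psi_i=\varphi_i\prod_{j<i}(1-\varphi_j),\\
V_i(q)=\prod_{j:\,|q_j-q_i|>1}\frac{(q-q_j)\cdot(q-q_j)}{|q_i-q_j|^2}.
\end{gather*}
Then $\sum_i\psi_i=1$ near every $q_j$. If the supports of $\varphi_i$ and $\varphi_j$ meet, then $[q_j]\le2[q_i]$. Since $n<d\le[q_i]$, the derivatives of $\psi_i$ of order $m\le2n$ are bounded by $[q_i]^{Cm}$. We also have $|V_i|_1\le[q_i]^{Cn}$, while $|V_i|\ge\frac12$ and $|\tau|\ge\frac14$ on $D(q_i)$.

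Let $\phi_i=\psi_if/(\tau^{2n}V_i)$, extended by zero to $\R^{d+1}$. By Cauchy's estimates, its derivatives of order at most $2n$ are bounded by $[q_i]^{Cn}\sup_{D(q_i)}|f|$. Let $T_i=V_i\,\mathcal K\phi_i$, where the nodes are the $q_j$ with $|q_j-q_i|\le1$, each listed twice. Then
\[
\deg T_i\le2n,\qquad|T_i|_1\le[q_i]^{Cn}\sup_{D(q_i)}|f|.
\]
The functions $\tau^{2n}T_i$ and $\psi_if$ agree to first order at these nodes. At the other $q_j$ both have zero value and gradient. Hence $T=\sum_iT_i$ satisfies $\jet(\tau^{2n}T)(q_j)=\jet f(q_j)$ for all $j$.

\medskip\noindent\textbf{Step 2: imposing the heat equation.}
In the variables $(y,\tau)$ with $y=\tau x$, the function
\[
\widetilde T(y,\tau)=\tau^{2n}\,T(y/\tau,\ 1/\tau-1/a)
\]
is a polynomial of degree at most $2n$, and $|\widetilde T|_1\le C^n|T|_1$.

Since $k<d$, the spatial components $x_1,\dots,x_k$ of the points lie in a hyperplane through the origin. Rotate so that this hyperplane is $\{y_d=0\}$. Let $\widetilde T_0$ and $\widetilde T_1$ be the restrictions to it of $\widetilde T$ and $\partial_{y_d}\widetilde T$. With $\mathcal D=2\partial_\tau-\sum_{i<d}\partial_{y_i}^2$, set
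\[
\Psi=\sum_{m\ge0}\Big(\frac{y_d^{2m}}{(2m)!}\mathcal D^m\widetilde T_0+\frac{y_d^{2m+1}}{(2m+1)!}\mathcal D^m\widetilde T_1\Big).
\]
The operator $\mathcal D$ lowers degrees, so the sum is finite and $\deg\Psi\le4n$. By construction $\partial_{y_d}^2\Psi=\mathcal D\Psi$, that is, $2\partial_\tau\Psi=\Delta_y\Psi$. On $\{y_d=0\}$, the polynomials $\Psi$ and $\widetilde T$ have the same value and $y$-gradient.

Let $G=\Psi(\cdot,0)$. A polynomial solution of the heat equation is determined by its initial value, so the right side of \eqref{eq:heat} equals $\Psi(\tau x,\tau)$. This gives the interpolation identities. Each rotation multiplies $|\cdot|_1$ by at most $d^{2n}$, and each of the at most $2n$ applications of $\mathcal D$ multiplies it by at most $Cn^2$. Hence $|G|_1\le d^{Cn}|T|_1$.
\end{proof}

The last lemma shows that the costs of discovering the blocks multiply. All maps and sets in it are assumed to be jointly measurable.

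\begin{lemma}\label{lem:product}
For $1\le j\le M$ let $\zeta_j$ be a random element and $g_j$ a finite-dimensional standard Gaussian vector, all independent. Suppose that block $j$ answers a query $q\in\X_j$ with $b_j(q)+A(q)g_j+\Delta_j(\zeta_j,q)$, where $A(q)$ is a matrix. Let $B_j\subset\X_j$ and $S_j\subset\R^d$ be sets determined by $\zeta_j$ such that:
\begin{enumerate}
\item each of $B_j$ and $S_j$ contains any given point with probability at most $\omega$;
\item for all $q_1,\dots,q_k\in\X_j\setminus B_j$ with $k\le n$, there is a vector $w$ with $|w|\le1$ and $A(q_i)w=\Delta_j(\zeta_j,q_i)$ for all $i$.
\end{enumerate}
Consider an adaptive randomized algorithm that runs for at most $n$ rounds and queries each block once per round. Its output lies in $\prod_jS_j$ with probability at most $(e(n+1)\omega)^{M/2}$.
\end{lemma}

\begin{proof}
Condition on the seed, and add dummy rounds so that there are exactly $n$. Let $q_{j,t}$ be the query to block $j$ in round $t$. Let $E_{j,t}$ be the span of the rows of $A(q_{j,1}),\dots,A(q_{j,t})$, with $E_{j,0}=\{0\}$. Let $\Pi_{j,t}$ be the orthogonal projection onto $E_{j,t}\cap E_{j,t-1}^\perp$.

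Given all the $\zeta_j$ and the answers before round $t$, the projections of the $g_j$ onto $E_{j,t-1}^\perp$ are independent standard Gaussians on these subspaces. We may therefore generate the answers as
\[
b_j(q_{j,t})+A(q_{j,t})\sum_{i\le t}\Pi_{j,i}\xi_{j,i}+\Delta_j(\zeta_j,q_{j,t}),
\]
where $\xi_{j,t}$ is a fresh standard Gaussian vector drawn in round $t$.

If $q_{j,1},\dots,q_{j,t}\notin B_j$, set $\eta_{j,t}=\Pi_{j,t}w$, with $w$ as in (2) for these queries. Otherwise set $\eta_{j,t}=0$. The equations in (2) determine the projection of $w$ onto $E_{j,t}$. Hence $\eta_{j,t}$ is well defined, is known before $\xi_{j,t}$ is drawn, and satisfies $\sum_t|\eta_{j,t}|^2\le1$. Put $\xi'_{j,t}=\xi_{j,t}+\eta_{j,t}$. Before its first query in $B_j$, block $j$ answers
\begin{equation}\label{eq:null}
b_j(q_{j,t})+A(q_{j,t})\sum_{i\le t}\Pi_{j,i}\xi'_{j,i}.
\end{equation}

Let $\PP'$ have density $\exp(-\sum\eta_{j,t}\cdot\xi_{j,t}-\frac12\sum|\eta_{j,t}|^2)$ with respect to $\PP$. Under $\PP'$ the $\xi'_{j,t}$ are independent standard Gaussians, independent of the $\zeta_j$, whose joint law is unchanged. Moreover $\E[\mathrm d\PP/\mathrm d\PP']\le e^M$. By the Cauchy--Schwarz inequality, the event $\Omega$ that the output lies in $\prod_jS_j$ satisfies
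\[
\PP(\Omega)^2\le e^M\,\PP'(\Omega).
\]

Regard the $j$th component of the output as a query in round $n+1$, with $S_j$ in the role of $B_j$. On $\Omega$, each block has a first round $t_j\le n+1$ in which its query falls in the corresponding set. Fix the values $(t_j)$. Consider the modified run, driven by the same $\zeta_j$ and $\xi'_{j,t}$, in which block $j$ answers \eqref{eq:null} in all rounds before $t_j$ and follows the original rule afterwards. The two runs coincide on the event that the first rounds are $(t_j)$.

In the modified run, the queries to all blocks in rounds up to and including $t_j$ do not involve $\zeta_j$. Order the blocks by increasing $t_j$ and apply (1) to each in turn. This bounds the $\PP'$-probability of the event by $\omega^M$. Summing over $(t_j)$ gives $\PP'(\Omega)\le((n+1)\omega)^M$.
\end{proof}

\end{document}
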